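# Best of Both Worlds on Every Segment: Constrained MDPs with Unknown Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic constrained Markov decision processes (CMDPs) with long-term constraints and bandit feedback, where the run consists of an unknown number $S$ of segments. Rewards are arbitrary, transitions may change between segments, and the constraints of each segment are stochastic or adversarial. Known best-of-both-worlds guarantees cover $S=1$. We give one algorithm that attains them for all segmentations at once against an oblivious adversary. Its total reward is at least the constrained optimum of the stochastic segments plus the usual fraction of the optimum of the adversarial ones, up to $\tilde O(\sqrt{ST}/\rho)$, where $\rho$ is the smallest Slater margin of a segment. Its violation is $\tilde O(\sqrt{ST})$ for the smallest valid $S$. It knows neither $S$ nor $\rho$, and no policy has to be feasible throughout the run. For $S=1$ the factor $1/\rho$ disappears. We prove matching lower bounds in $S$, $T$ and $\rho$ once $S$ exceeds a polylogarithmic threshold. The algorithm needs only an ordinary regret minimizer for the unconstrained problem, used as a black box.

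## 1 Introduction

In online learning for Markov decision processes (MDPs), an agent interacts with an unknown environment over $T$ episodes and is judged by the reward it collects while learning. Constrained MDPs (Altman, 1999) add costs, such as spending or risk. Under *long-term* constraints, the accumulated costs must grow sublinearly in $T$.

When an adversary chooses the costs, sublinear violation is incompatible with sublinear regret against the best policy that is feasible on average (Mannor et al., 2009). Germano et al. (2023) obtained the next best thing for CMDPs. A single algorithm has sublinear regret under stochastic constraints, and it earns a fraction of the optimum, determined by a Slater margin $\rho$, under adversarial ones. It is told neither the regime nor $\rho$.

This guarantee assigns one regime to the entire run. If the constraints are stochastic but their distribution changes once, the whole run counts as adversarial, and only a fraction of the optimum is promised. If no policy is feasible both before and after the change, or if the transitions change, nothing is promised.

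We show that the guarantee can be obtained segment by segment, at the optimal rate and with no knowledge of the segments. For every division of the run into $S$ segments, our algorithm earns the sum of the segments' best-of-both-worlds baselines up to $\tilde O(\sqrt{ST}/\rho)$, with violation $\tilde O(\sqrt{ST})$. Each segment may have its own transitions, regime and safe policy. The two bounds can be applied to different segmentations. In the setting of Germano et al., the violation therefore stays $\tilde O(\sqrt T)$ while the learner competes with feasible policy sequences having any number of switches.

Adapting to $S$ was settled only recently for unconstrained adversarial multi-armed bandits (Zhang, 2026). Constraints add two obstacles.

1. **Lagrangian losses are adaptive.** They depend on the learner's past costs even when the environment is oblivious. Against adaptive losses, no bandit algorithm has regret $\tilde O(\sqrt{ST})$ for all $S$ (Marinov and Zimmert, 2021). We use a *damped* dual player, whose multipliers can have large quadratic variation only if the learner earns extra reward. Multipliers of small quadratic variation can be frozen on any family of disjoint intervals at small total cost. This restores enough obliviousness for random exploration to work.
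2. **Extra reward does not offset violation.** Faster exploration costs both. Our algorithm keeps one budget for each and converts the first into the second at a rate that it discovers online.

Table 1 compares the guarantees. Appendix A discusses earlier work and the ideas we borrow.

| | constraints | adversarial rewards | adversarial constraints | changing transitions | $\sqrt{ST}$ with $S$ unknown |
|---|:-:|:-:|:-:|:-:|:-:|
| Germano et al. (2023); Stradi et al. (2025a,b) | ✓ | ✓ | ✓ | ✗ | ✗ |
| Wei et al. (2023) | ✓ | ✗ | ✗ | ✓ | ✗ |
| Wei and Luo (2021) | ✗ | ✗ | ✗ | ✓ | ✓ |
| Zhang (2026), one state | ✗ | ✓ | ✗ | ✗ | ✓ |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1. Bounded non-stationarity is not counted as adversarial.*

## 2 Preliminaries

### 2.1 Constrained Markov Decision Processes

There are $T\ge2$ episodes of $L$ steps, a state space $X$, an action space $A$, and $m\ge1$ constraints. Transition functions belong to a known class $\mathcal P$. Rewards and costs belong to a known vector space $\mathcal V$ of functions on $X\times A$ that contains the constants. In the tabular case neither class imposes any restriction.

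Before play, an adversary fixes $P_1,\dots,P_T\in\mathcal P$ and distributions $\mathcal D_1,\dots,\mathcal D_T$. Episode $t$ proceeds as follows.

1. A reward function $r_t$ with values in $[0,1]$ and a cost function $g_t$ with values in $[-1,1]^m$ are drawn from $\mathcal D_t$, independently of the past.
2. The learner executes a policy $\pi_t$ under $P_t$.
3. The learner sees its trajectory and the rewards and costs along it.

Point masses $\mathcal D_t$ give arbitrary adversarial sequences. A mixture of policies, sampled at the start of an episode, counts as a policy.

We average over the $L$ steps. Thus $\bar r_t(\pi)\in[0,1]$ and $\bar g_t(\pi)\in[-1,1]^m$ are the expected average reward and cost of $\pi$ in episode $t$. The observed average cost is $c_t$. We assume that the maxima over policies below are attained, as they are in the tabular case.

### 2.2 Feasibility Parameter

The *margin* of an interval $I\subseteq[T]$ is
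$$\rho(I):=\max_\pi\min_{t\in I}\min_{i\in[m]}-\bar g_{t,i}(\pi).$$
A *segment* is an interval on which $P_t$ is constant and $\rho(I)\ge0$. It is *stochastic* if the law of $g_t$ is constant on it, and *adversarial* otherwise. A *segmentation* $\mathcal I$ is a partition of $[T]$ into segments, and $\rho(\mathcal I):=\min_{I\in\mathcal I}\rho(I)$. In both of their regimes, the parameter of Germano et al. equals $L\rho([T])$.

### 2.3 Cumulative Regret and Constraint Violation

Define
$$\mathrm{OPT}(I):=\max\Big\{\sum_{t\in I}\bar r_t(\pi):\ \bar g_t(\pi)\le0\ \text{ for all }t\in I\Big\},$$
$$R_T(\mathcal I):=\sum_{I\in\mathcal I}\mathrm{OPT}(I)-\sum_{t=1}^T\bar r_t(\pi_t),\qquad V_T:=\max_{t\le T}\max_{i\le m}\sum_{s\le t}\bar g_{s,i}(\pi_s).$$
By Azuma's inequality, using the learner's realized rewards and costs changes these quantities by $\tilde O(\sqrt T)$.

A *comparator with $S$ pieces and margin $\varrho\ge0$* is a fixed sequence of policies $u_t$ that is constant on each segment of a segmentation of size $S$ and satisfies $\bar g_{t,i}(u_t)\le-\varrho$ for all $t,i$.

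### 2.4 Base Regret Minimizer and Notation

Fix $\delta\in(0,1)$ and let $\delta_0:=\delta/(2mT)^{10}$. For a loss function $\ell$, let $\ell(\pi)$ be its expected average along a trajectory of $\pi$.

**Condition 1.** We are given an algorithm BASE and a number $C\ge1$ with the following property. Run BASE with bandit feedback, a fixed transition function in $\mathcal P$, and $[0,1]$-valued losses $\ell_k\in\mathcal V$. Each loss may depend on the past and on the current policy $\pi_k$, but not on the random draws made in executing it. Then for each policy $u$, with probability at least $1-\delta_0$,
$$\sum_{k\le n}\big(\ell_k(\pi_k)-\ell_k(u)\big)\le C\sqrt n\qquad\text{for all }n\le T.$$

For loop-free tabular MDPs and adaptive losses, the algorithm of Jin et al. (2020) has unnormalized regret $O(L|X|\sqrt{|A|n\ln(n|X||A|/\delta')})$ over $n$ episodes, with probability $1-O(\delta')$. To cover all $n$, double the horizon, pad each prefix with zero losses, and take a union bound. Condition 1 then holds with $C=\tilde O(|X|\sqrt{|A|})$. An additive lower-order term $b$ in a normalized regret bound adds at most $\sqrt b$ to $C$, since $\min\{n,b\}\le\sqrt{bn}$.

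Let $D:=\lceil\log_2T\rceil$, $M:=(D+1)^2$ and $\iota:=c_0\ln(1/\delta_0)$, where $c_0$ is a large absolute constant. Both $a\lesssim b$ and $a\le\tilde O(b)$ mean $a\le(m\iota)^cb$ for an absolute constant $c$.

We set $K:=(m\iota)^{c_1}$ and $H:=K^4$, where the absolute constant $c_1$ is chosen last. Lemmas and proofs display all powers of $K$, and their hidden factors do not depend on $c_1$. Hence $K$ may be assumed to exceed any of those factors.

A *block* is an interval $\{k2^j+1,\dots,(k+1)2^j\}\subseteq[2^D]$. Every interval is a disjoint union of at most $2D+2\le\iota$ blocks. For a sequence $h_t$, write $h(I):=\sum_{t\in I}h_t$. Unmarked norms are Euclidean.

## 3 Constrained MDP Optimization Algorithm

Our algorithm, *damped primal-dual* (DPD), runs in phases, and its clock restarts in each phase. A phase has a violation budget $W\ge C\sqrt T$ and a reward budget $Z\ge W$. With $\Lambda:=Z/W$, its Lagrangian and losses are
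$$\mathcal L_t(\pi,\lambda):=\frac{\bar r_t(\pi)}\Lambda-\lambda^\top\bar g_t(\pi),\qquad \ell_t^\lambda:=\frac12-\frac{r_t/\Lambda-\lambda^\top g_t}{2H}.$$
The loss lies in $\mathcal V$, and it takes values in $[0,1]$ when $\|\lambda\|_1\le H-1$. Its mean under $\pi$ is $\bar\ell_t^\lambda(\pi)=\frac12-\mathcal L_t(\pi,\lambda)/(2H)$.

Two learners share the episodes. The *anchor* has policy $\sigma_t$ and multiplier $\lambda_t$, and it is tuned for $W^2/(C^2T)$ segments. The *follower* has policy $f_t$ and multiplier $\mu_t$. It copies the anchor except when a randomly launched *probe* tries to improve on it. The anchor never sees the follower's data.

### 3.1 Damped Dual Player

A dual player of width $w$ receives inputs $\gamma_t\in[-1,1]^m$. In episode $t$ it computes
$$\nu_t:=\frac1w\sum_{\text{blocks }J\ni t}h(J\cap[t-1])$$
and outputs the positive part $\nu_t^+$. It also has a flag $z_t\in\{0,1\}$, which may equal $1$ only if $\|\nu_t^+\|_1<1$. It then records
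$$h_{t,i}:=\begin{cases}\gamma_{t,i}+z_t&\text{if }\nu_{t,i}\ge0,\\(\gamma_{t,i}+z_t)^+&\text{otherwise.}\end{cases}$$
Its *energy* is $E_t:=\sum_{\text{blocks }J}\|h(J\cap[t])\|^2$. The longest block alone would give a usual gradient update. The shorter blocks react to oscillations of the costs.

- The anchor's dual player has width $W$, input $c_t^{\mathsf A}:=c_t\mathbb 1\{\text{anchor episode}\}$, and flag $0$.
- The follower's has width $K^2W$, input $c_t^{\mathsf F}:=c_t-c_t^{\mathsf A}$, and flag $z_t:=\mathbb 1\{\Lambda>1,\ \|\mu_t\|_1<1\}$.

Superscripts $\mathsf A,\mathsf F$ distinguish their records and energies. Each raised flag charges a fictitious unit of cost, so $\zeta_t:=\sum_{s\le t}z_s$ measures cost saved for later phases.

### 3.2 Probes

A *type* is a pair $(\beta,n)$ of powers of two with $1\le\beta\le n\le2^D$ such that
$$q:=\frac{C^2\iota^2n}{\beta^2}\le\frac1{4M},\qquad p:=\frac{W\beta}{C^2T}\le1.$$
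There are at most $M$ types, and each satisfies
$$\iota\sqrt n\le\beta\le W,\qquad qn\ge q\beta\ge\iota^2.\tag{1}$$

At the start of every block of length $n$, a probe of type $(\beta,n)$ is launched independently with probability $p$. It consists of a fresh copy of BASE, trained at rate $q$, and a *stake* $x$, initially $q$.

If the copy's current policy is $\pi'_t$, the probe's advantage is $\Delta_t:=\bar\ell_t^{\mu_t}(\sigma_t)-\bar\ell_t^{\mu_t}(\pi'_t)$. Let $y_t$ be the observed average of $\ell_t^{\mu_t}$. An unbiased estimate of $\Delta_t$ is
$$\hat\Delta_t:=y_t\Big(2\cdot\mathbb 1\{\text{anchor episode}\}-\tfrac1q\mathbb 1\{\text{the probe is trained}\}\Big).$$
After each episode the stake is updated by
$$x\leftarrow x\big(1+(\hat\Delta_t-b)/\beta\big),\qquad b:=2/(q\beta).\tag{2}$$
By (1), the factor lies in $[1/2,3/2]$. The probe *succeeds* and is removed when $x\ge1$. It is also removed when its sum of $\hat\Delta_t$ falls to $-3\iota^3\beta$ or below, or when its block ends.

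### 3.3 DPD Algorithm

Let $U_t$ be the sum of $\beta$ over the probes that have succeeded by episode $t$. The algorithm monitors
$$\Theta_t:=\frac{E_t^{\mathsf A}}W+\frac{E_t^{\mathsf F}}{K^2W}+\frac HMU_t+2\sum_{s\le t}\mu_s^\top(h_s^{\mathsf A}-c_s^{\mathsf A}).$$
All four terms are nonnegative.

**Algorithm 1 (DPD).** Set $W=Z=C\sqrt T$. Repeat the following phase until $T$ episodes have been played.

1. Restart both dual players and remove all probes. Let $N$ be the smallest power of two that is at least $\max\{1,C^2T^2/W^2\}$. The anchor's primal player is TRACK$(N)$ from Section 4, restarted after every $N$ anchor episodes. The mixture it would play next is $\sigma_t$.
2. In each episode, launch probes and toss a fair coin.
   - *Anchor episode.* TRACK plays and is updated with the loss $\ell_t^{\lambda_t}$.
   - *Follower episode.* Choose one of the following options. Each live probe is played and trained on $\ell_t^{\mu_t}$ with probability $2q$, and is played without training with probability $x/(2M)$. With the remaining probability, $\sigma_t$ is played without updating TRACK. This mixture is $f_t$.
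3. After each episode, update both dual players and the stakes. End the phase at the first time $\tau$ with $\Theta_\tau\ge K^6W$ or $\zeta_\tau\ge K^5W$.
4. Update the budgets.
   - *Gain:* if $\Theta_\tau\ge K^6W$ and $\tau\ge Z$, double $Z$.
   - *Alarm:* if $\Theta_\tau\ge K^6W$ and $\tau<Z$, double $W$ and then set $Z\leftarrow\max\{Z,W\}$.
   - *Saving:* otherwise, double $W$.

The learner's policy is $\pi_t=(\sigma_t+f_t)/2$. A saving requires $\Lambda>1$, so $\Lambda$ is always a power of two and at least $1$. Only $O(\log^2T)$ copies of BASE are alive at any time.

## 4 Adversarial MDP Optimization Algorithm

The anchor needs the weak no-interval regret property used by Germano et al. It must hold on every segment, whatever the transitions were earlier. We obtain it from BASE.

### 4.1 TRACK Algorithm

In this section $t\in[N]$ counts the episodes given to TRACK, $y_t$ is the observed average loss, and $\bar\ell_t(\pi)$ is the conditional mean loss of $\pi$. Put
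$$\mathcal J:=\{j:\sqrt N\le2^j\le N\},\quad q_j:=\frac{2^j}{4N},\quad \bar q:=\sum_{j\in\mathcal J}q_j<\frac12,\quad B:=2C\iota\sqrt N,\quad\eta:=N^{-1/2}.$$

**Algorithm 2 (TRACK).** Keep one copy of BASE for each level $j\in\mathcal J$, and weights $w_t$ on the levels, initially uniform. In each episode:

1. With probability $q_j$, play and train the copy of level $j$. With probability $1-\bar q$ the episode is *free*: draw $j_t\sim w_t$ and play that copy without training it.
2. Set $\hat\ell_{t,j}:=y_t\mathbb 1\{\text{free},\,j_t=j\}/((1-\bar q)w_{t,j}+\eta)$. Normalize the weights $w_{t,j}e^{-\eta\hat\ell_{t,j}}$ and mix in the uniform distribution with weight $1/(2N)$. This gives $w_{t+1}$.
3. Set $\chi_{t,j}:=y_t\big(\mathbb 1\{j\text{ trained}\}/q_j-\mathbb 1\{\text{free}\}/(1-\bar q)\big)$. If the sum of $\chi_{t,j}$ over the life of the level-$j$ copy reaches $3B$, that copy is *aborted*. Replace it by a fresh one when it is aborted or when a block of length $2^j$ ends.

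### 4.2 Interval Regret

**Theorem 1.** Fix a policy $u$ and a sequence of transition functions, and let the losses be adaptive. With probability at least $1-\delta$, every interval $I\subseteq[N]$ with constant transitions satisfies
$$\sum_{t\in I}\big(\bar\ell_t(\sigma_t)-\bar\ell_t(u)\big)\lesssim C\sqrt N.$$

## 5 Theoretical Results

We begin with two deterministic facts about the multipliers. Full proofs are in Appendix D.

**Lemma 1.** A dual player of width $w\ge\sqrt T$ satisfies the following for every $t$.

- (a) $\sum_{s\le t}\big((\nu_s^+)^\top\gamma_s+z_s\big)\ge E_t/(2w)-\tilde O(\sqrt T)$.
- (b) $\sum_k\|h(I_k)\|^2\lesssim E_t$ for all disjoint intervals $I_k\subseteq[t]$.
- (c) $\sum_k\|\nu^+_{t'_k}-\nu^+_{t_k}\|^2\lesssim E_t/w^2$ for all episodes $t_1\le t_1'\le t_2\le t_2'\le\dots\le t+1$.

**Lemma 2.** In a phase of length $\tau$, we have $\Theta_\tau\lesssim K^6W$, and $\|\lambda_t\|_1,\|\mu_t\|_1\le H-1$ for $t\le\tau$. Moreover, for all disjoint intervals $I_k\subseteq[\tau]$,
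$$\sum_k\Big|\sum_{t\in I_k}(\mu_t-\mu_{\min I_k})^\top h_t^{\mathsf A}\Big|\lesssim K^5W.\tag{3}$$

The right side of (3) does not depend on the number of intervals. This is what removes the first obstacle of Section 1.

**Lemma 3.** Fix a comparator $u$ with $S$ pieces and margin $\varrho\ge0$, and let $W^*:=C\sqrt{ST}$. Under the events of Appendix B, every phase satisfies the following, where $\mathrm{Reg}:=\sum_{t\le\tau}(\bar r_t(u_t)-\bar r_t(\pi_t))$.

- (a) $\sum_{s\le t}\bar g_{s,i}(\pi_s)\le\tilde O(K^4W)-\zeta_t$ for all $t\le\tau$ and all $i$.
- (b) If $W\ge W^*$, then $\mathrm{Reg}\le\tilde O(K^5Z)-\Lambda\Theta_\tau/2$.
- (c) If $W<W^*$, then $\mathrm{Reg}\lesssim K^6\Lambda W^*$. If also $\varrho\Lambda\ge2$, then $\tau\lesssim K^6W^*/\varrho$.

*Proof sketch.* In case (b), the anchor competes with $u$ and the follower competes with the anchor. Each term of $\Theta_\tau$ is a surplus in one of these comparisons.

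In case (c), we cut time into cells and freeze $\mu_t$ at the start of each. A cell ends when $u$ has gained about $C\sqrt{T/S}$ over the anchor. The location of this gain does not depend on the probes launched inside the cell, so a probe covers it with probability $p$. By (3), freezing distorts only a few cells. If there were many more than $S$ cells, successful probes would have ended the phase.

### 5.1 Stochastic and Adversarial Segments

**Theorem 2.** Assume Condition 1. With probability at least $1-\delta$, DPD satisfies the following simultaneously for all segmentations $\mathcal I$, where $S=|\mathcal I|$:
$$V_T\le\tilde O\big(C\sqrt{ST}\big),\qquad R_T(\mathcal I)\le\tilde O\Big(\frac{C\sqrt{ST}}{\rho(\mathcal I)}\Big).$$
If $S=1$, then $R_T(\mathcal I)\le\tilde O(C\sqrt T)$ even when $\rho(\mathcal I)=0$.

**Corollary 1.** On the same event, every segmentation satisfies
$$\sum_{t=1}^T\bar r_t(\pi_t)\ge\sum_{I\text{ stochastic}}\mathrm{OPT}(I)+\sum_{I\text{ adversarial}}\frac{\rho(I)}{1+\rho(I)}\max_\pi\sum_{t\in I}\bar r_t(\pi)-\tilde O\Big(\frac{C\sqrt{ST}}{\rho(\mathcal I)}\Big).$$
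For $S=1$ the last term is $\tilde O(C\sqrt T)$.

*Proof.* Let $\alpha=\rho(I)/(1+\rho(I))$. Mix the unconstrained maximizer, with weight $\alpha$, and a policy attaining $\rho(I)$. Every cost of the mixture is at most $\alpha-(1-\alpha)\rho(I)=0$. So $\mathrm{OPT}(I)$ is at least $\alpha$ times the unconstrained optimum. ∎

On a stochastic segment, $\mathrm{OPT}(I)$ is the full constrained optimum. In a piecewise stationary CMDP, Theorem 2 thus bounds the dynamic regret against the optimal feasible policy of each episode.

For tabular CMDPs, use the unnormalized scale of Germano et al., with margins $\rho\in[0,L]$. The fraction becomes their $\rho/(L+\rho)$. The violation is $\tilde O(L|X|\sqrt{|A|ST})$, and the regret is $\tilde O(L^2|X|\sqrt{|A|ST}/\rho)$.

### 5.2 Lower Bounds

**Theorem 3.** Let $S$ divide $T$, and let $\mathcal I$ be the partition into $S$ equal intervals. Consider one-step, one-state instances with $m=1$ that are stationary on each interval. The following hold for every algorithm, even one that knows $S$ and $\rho$ and has full feedback.

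- (a) For each $\rho\in(0,1/4]$ there is an instance with $\rho([T])=\rho(\mathcal I)=\rho$ on which
$$\mathbb E V_T\ge\frac{\sqrt{ST}}{320}\qquad\text{or}\qquad\mathbb ER_T(\mathcal I)\ge\min\Big\{\frac T4,\frac{\sqrt{ST}}{640\rho}\Big\}.$$
- (b) There is an instance for which $\mathcal I$ is a segmentation and $\mathbb EV_T\ge\sqrt{ST}/25$.

In (a), the whole run is also a single segment. An algorithm with the violation guarantee of Theorem 2 therefore has violation $\tilde O(\sqrt T)$ there. Once $S$ exceeds a polylogarithmic threshold, it must pay the factor $1/\rho$.

Obliviousness cannot be dropped either (Marinov and Zimmert, 2021; Qian and Wei, 2026). We do not claim optimality in $|X|$, $|A|$ or $L$, and the hidden polynomial in $m$ and $\log(T/\delta)$ is large.

## References

- E. Altman. *Constrained Markov Decision Processes.* Chapman and Hall, 1999.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
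- S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.
- M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.
- M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS, 2022.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- Y. Ding, J. Lavaei. Provably efficient primal-dual reinforcement learning for CMDPs with non-stationary objectives and constraints. AAAI, 2023.
- J. Germano, F. E. Stradi, G. Genalti, M. Castiglioni, A. Marchesi, N. Gatti. A best-of-both-worlds algorithm for constrained MDPs with long-term constraints. arXiv, 2023.
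- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
- H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. COLT, 2022.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- T. Si Salem. Bandits in flux: Adversarial constraints in dynamic environments. arXiv:2601.19867, 2026.
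- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti. Policy optimization for CMDPs with bandit feedback: Learning stochastic and adversarial constraints. ICML, 2025a.
- F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025b.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- H. Wei, A. Ghosh, N. Shro, L. Ying, X. Zhou. Provably efficient model-free algorithms for non-stationary CMDPs. AISTATS, 2023.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.
- K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026a.
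- K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026b.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A Related Works

**Online Learning in CMDPs.** Germano et al. (2023) is our starting point. It assumes full feedback and fixed transitions, and its $\sqrt T$ bounds carry a factor $1/\rho^2$. Stradi et al. (2025a) handle bandit feedback. Stradi et al. (2025b) remove $\rho$ from the additive terms, with a fraction that depends on a more demanding margin, taken over individual state-action pairs. Yu et al. (2026b) obtain $\sqrt T$ bounds without Slater's condition for linear CMDPs. All of these compete with one policy.

Ding and Lavaei (2023) and Wei et al. (2023) bound dynamic regret in terms of the total variation of the model. This can be linear in $T$ within one of our segments. They allow gradually drifting transitions, which we do not treat.

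**Online Learning with Constraints.** The form of the best-of-both-worlds guarantee comes from Balseiro et al. (2023) and Castiglioni et al. (2022). Bernasconi et al. (2024) use interval regret under bandit feedback, and Yu et al. (2026a) remove Slater's condition in convex problems. The bounds of Stradi et al. (2026) grow with the total deviation of the constraints from one distribution, which a single change can make linear. Si Salem (2026) studies dynamic regret for single-state bandits with time-varying constraints, including a meta-algorithm for unknown path length and variation.

**Unknown Change Points.** Random tests at many time scales are due to Auer et al. (2019) and Wei and Luo (2021), for stochastic environments. Luo et al. (2022) obtain switching regret for classes of adversarial linear bandits when $S$ is known. Qian and Wei (2026) pay for exploration with negative regret. Zhang (2026) adapts to every $S$ in oblivious multi-armed bandits by combining a main learner with randomized subroutines on dyadic intervals. Our probes and the doubling of $Z$ build on these ideas.

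**Other Tools.** The covering by blocks follows Daniely et al. (2015). The weights of TRACK are the fixed-share implicit-exploration weights of Neu (2015). Multiplicative stakes against a baseline appear in Sani et al. (2014). The treatment of negative coordinates of $\nu_t$ is a constraint-set reduction in the style of Cutkosky and Orabona (2018). The bisection that proves (3) is the argument behind the inequality of Young (1936), used at its critical exponent.

## Appendix B Events

Fix at most three comparators. In each phase, condition on the history before that phase. For the analysis, let the phase continue until the last episode, replacing by $0$ any multiplier whose $\ell_1$ norm exceeds $H-1$. By Lemma 2 this changes nothing up to time $\tau$.

Let $X_t$ be martingale differences with $|X_t|\le a$. Ville's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give, with probability at least $1-\delta_0$ and for all $t$,
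$$\sum_{s\le t}X_s\le\frac1a\sum_{s\le t}\mathbb E[X_s^2\mid\text{past}]+a\ln\frac1{\delta_0}.\tag{4}$$
Suppose the conditional variances are at most $v$. Optimizing over larger values of $a$ shows that, for $c_0$ large, a fixed interval $I$ of length at most $n$ satisfies
$$|X(I)|\le\big(\sqrt{\iota nv}+\iota a\big)/100\tag{5}$$
with probability at least $1-2\delta_0$.

**Event 1 (copies of BASE).** Consider any copy that is trained with probability $q$ per episode and lives at most $n$ episodes. On every prefix of its life with constant transitions, the total mean loss of its current policies exceeds that of each policy $u$ used by a comparator by at most $C\iota\sqrt{n/q}$.

This is trivial if $qn<\iota$. Otherwise (5) shows that the copy is trained at most $2qn$ times. By Condition 1, its regret on those episodes is at most $C\sqrt{2qn}$. Apply (5), with $a=2/q$ and $v=1/q$, to the centered regret of an episode multiplied by $\mathbb 1\{\text{trained}\}/q$. The regret on the whole prefix is then at most $(\sqrt2C+\sqrt\iota)\sqrt{n/q}$.

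**Event 2 (TRACK).** Let $\ell_{t,j}$ be the mean loss of the level-$j$ copy and $\ell_{t,*}:=\sum_jw_{t,j}\ell_{t,j}$. For all levels $j$ and intervals $I$:

- $\hat\ell_j(I)\le\ell_j(I)+\ln(1/\delta_0)/(2\eta)$;
- $\ell_*(I)\le\sum_{t\in I}y_t\mathbb 1\{\text{free}\}/(1-\bar q)+B/2$;
- $|\chi_j(I)-\ell_j(I)+\ell_*(I)|\le B$ if $|I|\le2^j$.

The last two follow from (5), since $2^j/q_j=4N$ and $1/q_j\le4\sqrt N$. For the first, the inequality $x/(1+x/2)\le\ln(1+x)$ for $x\ge 0$ gives $\mathbb E[e^{2\eta\hat\ell_{t,j}}\mid\text{past}]\le1+2\eta\ell_{t,j}$, and Markov's inequality applies.

For the events concerning TRACK we also condition on the fair coins. This fixes the episodes that TRACK receives.

**Event 3 (sampling noise).** For every interval $I$, the sums over $I$ of
$$\lambda_t^\top(\bar g_t(\sigma_t)-2c_t^{\mathsf A}),\qquad\mu_t^\top(\bar g_t(\sigma_t)-2c_t^{\mathsf A}),\qquad\mu_t^\top(\bar g_t(f_t)-2c_t^{\mathsf F})$$
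have absolute value at most $H\iota\sqrt{|I|}$. The sums of
$$\bar g_{t,i}(\pi_t)-c_{t,i},\qquad(1-2\cdot\mathbb 1\{\text{anchor episode}\})\big(\bar\ell_t^{\lambda_t}(\sigma_t)-\bar\ell_t^{\lambda_t}(u_t)\big)$$
have absolute value at most $\iota\sqrt{|I|}$. These are instances of (5).

**Event 4 (probes).** For each type:

- at most $4pT/n+\iota$ probes are launched;
- each probe is trained at most $2qn$ times;
- $|\hat\Delta(I)-\Delta(I)|\le\beta$ on every prefix $I$ of a probe's life;
- summing over all probes of the type up to any time, $\sum x_t\Delta_t\ge\sum x_t(\hat\Delta_t-b)-\iota\beta$.

Here $|\hat\Delta_t|\le1/q$, and its conditional second moment is at most $2/q$. The first three claims follow from (5) and (1). The last is (4) for $X_t=x_t(\hat\Delta_t-\Delta_t)$ with $a=\beta$, using $x_t^2\le x_t$ for a live probe.

**Event 5 (launches).** Inequality (10) holds. It is stated and verified in Appendix D.3.

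Over at most $T$ phases, these events involve $O(mT^5)$ applications of Condition 1 or of a concentration bound. By the choice of $\delta_0$, they all hold with probability at least $1-\delta$.

## Appendix C Omitted Proof of Section 4

**Proof of Theorem 1.** Assume Events 1 and 2. Write $\ell_u(I):=\sum_{t\in I}\bar\ell_t(u)$ and $k:=|\mathcal J|$.

*The weights.* We have $w_{t,j}\ge1/(2Nk)$ and $w_{t,j}\hat\ell_{t,j}\le2$. Telescope $\ln w_{t,j}$ over any interval $I$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. This gives
$$\sum_{t\in I}w_t^\top\hat\ell_t\le\hat\ell_j(I)+\frac{\ln(4Nk)}\eta+\eta\sum_i\hat\ell_i(I).$$
Also, $y_t\mathbb 1\{\text{free}\}/(1-\bar q)\le w_t^\top\hat\ell_t+2\eta\sum_i\hat\ell_{t,i}$. By Event 2,
$$\ell_*(I)-\ell_j(I)\le\frac B2+\sqrt N\ln\frac{4Nk}{\delta_0}+3k\Big(\sqrt N+\ln\frac1{\delta_0}\Big)\le B.\tag{6}$$
The last step uses $k\le\min\{2\sqrt N,\ln(1/\delta_0)\}$ and $c_0$ large.

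*One copy.* Let $Q$ be a prefix of the life of a level-$j$ copy, with constant transitions. Event 1 gives $(\ell_j-\ell_u)(Q)\le B$, and (6) then gives $(\ell_*-\ell_u)(Q)\le2B$.

If $Q$ is the whole life of an aborted copy, Event 2 gives $(\ell_j-\ell_*)(Q)\ge2B$. In that case
$$(\ell_*-\ell_u)(Q)\le-B,\qquad(\ell_j+\ell_*-2\ell_u)(Q)\le0.$$

*The free episodes.* Let $I$ have constant transitions. A prefix of a block of length $2^j$ consists of lives of aborted copies and at most one further prefix of a life. If it lies in $I$, it contributes at most $2B$ to $\ell_*-\ell_u$.

Round the left boundary of $I$ up to a multiple of $2^j$, for each $j\in\mathcal J$ in increasing order. This splits $I$ into at most $2\sqrt N$ initial episodes and at most $k$ such prefixes. Hence $(\ell_*-\ell_u)(I)\le B':=2\sqrt N+2kB$, and the same bound holds on every subinterval of $I$.

*The training episodes.* Fix $j$. Let $Q_0$ be the part of $I$ served by a level-$j$ copy born before $I$. From that copy's birth to the end of $Q_0$, the sum of $\ell_j-\ell_*$ is at most $4B+1$, because it was not aborted earlier. From its birth to the start of $Q_0$, the sum is at least $-B$ by (6). Therefore
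$$(\ell_j+\ell_*-2\ell_u)(Q_0)\le6B+2B'.$$
Among the copies born in $I$, those aborted in $I$ contribute at most $0$ to this sum. The others contribute at most $3B$ each, and there are at most $N/2^j=1/(4q_j)$ of them. The regret on $I$ therefore equals
$$\sum_jq_j(\ell_j+\ell_*-2\ell_u)(I)+(1-2\bar q)(\ell_*-\ell_u)(I)\le kB+3B+B'\lesssim C\sqrt N.\qquad∎$$

## Appendix D Omitted Proofs of Section 5

### D.1 Bounds on the Lagrange Multipliers

**Proof of Lemma 1.** (a) Expanding the squares gives
$$E_s-E_{s-1}=2w\,\nu_s^\top h_s+(D+1)\|h_s\|^2.$$
A coordinate with $\nu_{s,i}<0$ has $h_{s,i}\ge0$. Hence
$$\nu_s^\top h_s\le(\nu_s^+)^\top\gamma_s+z_s\|\nu_s^+\|_1\le(\nu_s^+)^\top\gamma_s+z_s.$$
Sum over $s$, using $\|h_s\|^2\le4m$ and $T/w\le\sqrt T$.

(b) Split each $I_k$ into at most $2D+2$ blocks and apply Cauchy–Schwarz. No block is used twice.

(c) Taking positive parts is a contraction, so it suffices to treat $\nu$. Write $w\nu_s=\sum_{j=0}^Dh(Q_s^j)$, where $Q_s^j$ is the part before $s$ of the length-$2^j$ block containing $s$. Fix $j$.

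If $t_k$ and $t'_k$ lie in the same block, then $h(Q^j_{t'_k})-h(Q^j_{t_k})$ is the sum of $h$ over $[t_k,t'_k)$. These intervals are disjoint.

Among the remaining indices $k$, the intervals $Q^j_{t'_k}\subseteq[t_k,t'_k)$ are disjoint. The intervals $Q^j_{t_k}$ are also disjoint, because they lie in different blocks.

Apply (b) to these three families, and then Cauchy–Schwarz over $j$. ∎

**Proof of Lemma 2.** We have $\Theta_{\tau-1}<K^6W$. Since $\lambda_1=\mu_1=0$, Lemma 1(c) gives $\|\lambda_t\|_1\lesssim K^3$ and $\|\mu_t\|_1\lesssim K^2$ for $t\le\tau$. Both are at most $H-1$.

In one episode, each $\sqrt{E_t}$ grows by $\tilde O(1)$, $U_t$ grows by at most $MW$, and the last term of $\Theta_t$ grows by at most $2H$. Thus $\Theta_\tau\lesssim K^6W$. In particular,
$$E_\tau^{\mathsf A}\lesssim K^6W^2,\qquad E_\tau^{\mathsf F}\lesssim K^8W^2.$$

Let $Y(I):=\sum_{t\in I}(\mu_t-\mu_{\min I})^\top h_t^{\mathsf A}$, which vanishes on singletons. If $I$ is split into a left half $I'$ and a right half $I''$, then
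$$Y(I)=Y(I')+Y(I'')+(\mu_{\min I''}-\mu_{\min I'})^\top h^{\mathsf A}(I'').$$
Bisect all the $I_k$ down to singletons, which takes at most $D$ rounds. The intervals in one round are disjoint. By Cauchy–Schwarz and Lemma 1(b,c), the absolute values of that round's cross terms sum to at most
$$\tilde O\Big(\frac{\sqrt{E_\tau^{\mathsf F}E_\tau^{\mathsf A}}}{K^2W}\Big)\lesssim K^5W.\qquad∎$$

Taking the single interval $[\tau]$ in (3) gives $\big|\sum_{t\le\tau}\mu_t^\top h_t^{\mathsf A}\big|\lesssim K^5W$.

### D.2 Proof of Lemma 3(a,b)

Unlabelled sums run over $t\le\tau$.

**Violation.** We have $c_{t,i}\le h^{\mathsf A}_{t,i}+h^{\mathsf F}_{t,i}-z_t$. Part (a) follows from Lemma 1(b), the energy bounds above and Event 3.

**The follower.** This step holds for every $W$. Fix a type. By Event 4 and (1), its number of launches multiplied by $q\beta$ is at most $4\iota^2W+\iota W\lesssim W$.

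By (2), $x_t(\hat\Delta_t-b)$ is $\beta$ times the change in the stake. Stakes start at $q$, stay positive, and are at least $1$ on success. So Event 4 gives
$$\sum x_t\Delta_t\ge\beta\cdot(\text{successes of this type})-\tilde O(W).$$
The removal rule and Event 4 show that each probe's sum of $\Delta_t$ is at least $-3\iota^3\beta-2\beta$. Hence $q\sum\Delta_t\ge-\tilde O(W)$ for the type.

By the definition of $f_t$, the difference $\mathcal L_t(f_t,\mu_t)-\mathcal L_t(\sigma_t,\mu_t)$ is the sum of $(4Hq+Hx_t/M)\Delta_t$ over the live probes. Therefore
$$\sum\big(\mathcal L_t(f_t,\mu_t)-\mathcal L_t(\sigma_t,\mu_t)\big)\ge\frac HMU_\tau-\tilde O(K^4W).$$
Event 3, Lemma 1(a) and $\zeta_\tau\le K^5W+1$ give
$$\sum\mu_t^\top\bar g_t(f_t)\ge\frac{E_\tau^{\mathsf F}}{K^2W}-\tilde O(K^5W).$$
Event 3 and Lemma 2 give
$$-\sum\mu_t^\top\bar g_t(\sigma_t)\ge2\sum\mu_t^\top(h_t^{\mathsf A}-c_t^{\mathsf A})-\tilde O(K^5W).$$
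Adding these three inequalities yields
$$\frac1\Lambda\sum\big(\bar r_t(f_t)-\bar r_t(\sigma_t)\big)\ge\Theta_\tau-\frac{E_\tau^{\mathsf A}}W-\tilde O(K^5W).\tag{7}$$

**The anchor.** Suppose $W\ge W^*$. We claim that the regret of TRACK against $u$ on the anchor episodes is $\tilde O(W)$. This is trivial if $W\ge CT$. Otherwise, segment boundaries and restarts cut those episodes into at most $S+T/N$ intervals. Theorem 1 bounds the regret by $\tilde O((S+T/N)C\sqrt N)$, which is $\tilde O(W)$ by the choice of $N$.

Event 3 now gives $\sum(\mathcal L_t(u_t,\lambda_t)-\mathcal L_t(\sigma_t,\lambda_t))\lesssim HW$. Using $\bar g_t(u_t)\le0$, Event 3 and Lemma 1(a), we obtain
$$\frac1\Lambda\sum\big(\bar r_t(u_t)-\bar r_t(\sigma_t)\big)\le\tilde O(K^4W)-\frac{E_\tau^{\mathsf A}}W.\tag{8}$$
Since $\pi_t=(\sigma_t+f_t)/2$, subtracting half of (7) from (8) proves (b). ∎

### D.3 Proof of Lemma 3(c)

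Suppose $W<W^*$. If $\Lambda=1$, replace $\varrho$ by $0$; the second claim of (c) does not apply in that case. Write $h_t:=h_t^{\mathsf A}$ and
$$d_t:=\frac{\bar r_t(u_t)-\bar r_t(\sigma_t)}\Lambda+\varrho.$$
We will prove
$$d([\tau])\lesssim K^6W^*.\tag{9}$$
Together with (7), this gives the regret bound. If $\varrho\Lambda\ge2$, then $d_t\ge\varrho/2$, so (9) also gives the bound on $\tau$.

Let $\beta$ be the largest power of two not exceeding $C\sqrt{T/S}$, and let $p=W\beta/(C^2T)$. Then
$$1\le\beta\le W,\qquad S\le W^*/\beta\le2S,\qquad W/(2W^*)\le p\le1.$$
Put $\theta:=2H\iota^3\beta$.

**Step 1: cells and witnesses.** Partition the continued phase into consecutive *cells*. If cell $k$ starts at $t_k$, define on it
$$e_t:=d_t+2\mu_{t_k}^\top h_t,\qquad\text{so that }|e_t|\le2H.$$
The cell ends as soon as one of its suffixes has $e$-sum at least $\theta$, in which case it is *full*. Otherwise it ends with the current segment of $u$. At most $S$ cells are not full, and every subinterval of a cell has $e$-sum at most $2\theta$.

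In a full cell, let $Q$ be the shortest suffix with $e(Q)\ge\theta$. Every prefix of $Q$ has $e$-sum in $[0,2\theta]$. Hence every subinterval of $Q$ has $e$-sum at least $-2\theta$.

Split $Q$ into at most $\iota$ blocks. The first block $J$ with the largest $e$-sum is the cell's *witness*. It satisfies $e(J)\ge2H\iota^2\beta$, which forces $|J|\ge\beta$.

Call the witness *short* if $(\beta,|J|)$ is a type. Any other witness has length greater than $\beta^2/(4MC^2\iota^2)$, so there are only $\tilde O(S)$ of those.

**Step 2: many short witnesses are probed.** Let $\mathcal H_t$ be generated by all random seeds other than the launch coins, together with the launch coins of blocks starting before $t$.

The environment is oblivious and the anchor ignores the follower. So the entire sequences $(\sigma_s)$, $(h_s)$ and $(d_s)$ are $\mathcal H_1$-measurable. The multiplier $\mu_t$ is $\mathcal H_t$-measurable. By induction, $t_k$ is a stopping time, and cell $k$ and its witness are $\mathcal H_{t_k}$-measurable.

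If that witness $J$ is short, let $\xi_k$ indicate the launch of a type-$(\beta,|J|)$ probe on it. Since $J$ starts no earlier than $t_k$, the variable $\xi_k$ is Bernoulli$(p)$ given $\mathcal H_{t_k}$. It is also $\mathcal H_{t_{k+1}}$-measurable.

We have $\mathbb E[e^{p/2-\xi_k}\mid\mathcal H_{t_k}]\le1$. By Ville's inequality, with probability at least $1-\delta_0$ every initial sequence of cells satisfies
$$\#\{\text{probed short witnesses}\}\ge\frac p2\,\#\{\text{short witnesses}\}-\iota.\tag{10}$$
This is Event 5.

**Step 3: few cells are distorted.** Let $I_k$ be the part of cell $k$ in $[\tau]$. For nonempty $I_k$, set
$$\varepsilon_k:=4\max_{t\in I_k}\Big|\sum_{s=t_k}^t(\mu_s-\mu_{t_k})^\top h_s\Big|+\sum_{t\in I_k}\big(z_t+2\mu_t^\top(h_t-c_t^{\mathsf A})\big).$$
Apply (3) to the maximizing prefixes, and use the bounds on $\zeta_\tau$ and $\Theta_\tau$. This gives $\sum_k\varepsilon_k\lesssim K^6W$. Call a cell *distorted* if $\varepsilon_k>H\beta$. There are $\tilde O(K^2W/\beta)$ distorted cells.

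The definition of $z_t$ gives $\varrho\|\mu_t\|_1\ge\varrho-z_t$. Hence
$$\mathcal L_t(u_t,\mu_t)-\mathcal L_t(\sigma_t,\mu_t)\ge d_t+\mu_t^\top\bar g_t(\sigma_t)-z_t.$$
By Event 3, every interval $I\subseteq I_k$ therefore satisfies
$$\sum_{t\in I}\big(\mathcal L_t(u_t,\mu_t)-\mathcal L_t(\sigma_t,\mu_t)\big)\ge e(I)-\varepsilon_k-H\iota\sqrt{|I|}.\tag{11}$$

**Step 4: probes in undistorted cells succeed.** Consider a probed short witness $J$ of length $n$, in an undistorted cell contained in $[\tau]$. Both $P_t$ and $u_t$ are constant on $J$. By Event 1, the probe's copy has regret at most $C\iota\sqrt{n/q}=\beta$ on each prefix $I$ of its life. Combining this with (11), (1) and Event 4 gives
$$\hat\Delta(I)\ge\frac{e(I)}{2H}-3\beta\ge-2\iota^3\beta-3\beta>-3\iota^3\beta.$$
So the probe is not removed for its losses.

Suppose it has not succeeded by the end of $J$. Then $\hat\Delta(J)\ge(\iota^2-3)\beta$. It was trained at most $2qn$ times, so $\sum_{t\in J}(\hat\Delta_t-b)^2\le9n/q\le\beta^2$. Also $nb\le\beta$ and $\ln(1/q)\le\iota$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ in (2), its final stake satisfies
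$$\ln x\ge-\iota+(\iota^2-3)-1-1>0.$$
This is a contradiction, so the probe succeeds.

**Step 5: counting.** Since $HU_\tau/M\le\Theta_\tau\lesssim K^6W$, at most $\tilde O(K^2W/\beta)$ probes with this $\beta$ succeed by time $\tau$. By Steps 3 and 4, the cells contained in $[\tau]$ have $\tilde O(K^2W/\beta)$ probed short witnesses. By (10), their number of short witnesses is at most
$$\tilde O\Big(\frac{K^2W}{\beta p}\Big)\lesssim K^2S.$$
With Step 1, only $\tilde O(K^2S)$ cells meet $[\tau]$. Each has $e(I_k)\le2\theta$, so $e([\tau])\lesssim K^6S\beta\le K^6W^*$. Finally,
$$d([\tau])=e([\tau])-2\sum_{t\le\tau}\mu_t^\top h_t+2\sum_k\sum_{t\in I_k}(\mu_t-\mu_{t_k})^\top h_t.$$
By Lemma 2, the last two terms have absolute value $\tilde O(K^5W)$. This proves (9). ∎

### D.4 Proof of Theorem 2

First fix a segmentation with $S$ segments and margin $\rho$. Apply Lemma 3 to the comparator attaining the values $\mathrm{OPT}(I)$ and to the comparator attaining the margins $\rho(I)$. Let $W^*=C\sqrt{ST}$. Call a phase *early* if $W<W^*$ and *late* otherwise. Since $W$ never decreases, the early phases come first.

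**Number of phases.** In a late phase with $\Theta_\tau\ge K^6W$, Lemma 3(b) gives
$$-\tau\le\mathrm{Reg}\le\tilde O(K^5Z)-K^6Z/2\le-Z.$$
So a late phase never ends in an alarm.

A gain doubles some $Z\le T$. A saving doubles some $W\le T$. An alarm doubles some $W\in[C\sqrt T,CT)$. Neither budget decreases, so there are $O(D)$ phases.

**Violation.** By Lemma 3(a), the phases with $W<2W^*$ contribute $\tilde O(K^4W^*)$ in total, before subtracting their terms $\zeta$.

Each value $W\ge2W^*$ was reached at the end of a late phase, and hence by a saving. That phase had $\zeta_\tau\ge K^5W/2$. This exceeds the total $\tilde O(K^4W)$ contributed by all subsequent phases with budget $W$. The argument applies to every prefix of the run, so $V_T\lesssim K^4W^*$.

**Regret of early phases.** Assume $\rho>0$. If $\Lambda<2/\rho$, Lemma 3(c) gives $\mathrm{Reg}\lesssim K^6W^*/\rho$, and also $Z=\Lambda W\le2W^*/\rho$. If $\Lambda\ge2/\rho$, Lemma 3(c) for the second comparator gives $\mathrm{Reg}\le\tau\lesssim K^6W^*/\rho$.

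A gain requires $Z\le\tau$. In either case, an early gain therefore leaves $Z\lesssim K^6W^*/\rho$. An alarm can raise $Z$ only to a value below $2W^*$. So the reward budget $Z_1$ of the first late phase, if there is one, satisfies $Z_1\lesssim K^6W^*/\rho$.

**Regret of late phases.** In late phases, $Z$ changes only through gains. By Lemma 3(b), a gain at budget $Z$ contributes a term of at most $-K^6Z/2$. This cancels the total $\tilde O(K^5Z)$ of all phases with budget $2Z$. The late phases therefore have total regret $\tilde O(K^5Z_1)$.

Altogether $R_T(\mathcal I)\lesssim K^{11}W^*/\rho$. If $S=1$, there are no early phases and $Z_1=C\sqrt T$. Then $R_T(\mathcal I)\lesssim K^5C\sqrt T$ with no assumption on $\rho$.

**All segmentations at once.** For the violation and the case $S=1$, it suffices to treat a segmentation of smallest size. For the general regret bound, let $\kappa$ be the deterministic factor obtained above, including $K^{11}$. It suffices to treat a segmentation of positive margin that maximizes
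$$\sum_{I\in\mathcal I}\mathrm{OPT}(I)-\kappa\,\frac{C\sqrt{|\mathcal I|T}}{\rho(\mathcal I)}.$$
Both segmentations are determined before play, and together they require three comparators. Appendix B thus gives probability at least $1-\delta$. ∎

### D.5 Proof of Theorem 3

Let $n=T/S$ and $\epsilon=1/(10\sqrt n)$. Action $0$ has reward $0$ and cost $-\rho$. Actions $1$ and $2$ have reward $1$ and independent costs in $\{-1,1\}$. On each interval, one of them is chosen independently and uniformly to be *good*, with mean cost $\rho$. The other is *bad*, with mean cost $\rho+\epsilon$. The optimum mixes action $0$ and the good action equally, and earns $T/2$ in total.

Condition on the history before an interval. Under the two choices of good action, the laws of all costs in that interval have KL divergence at most $8n\epsilon^2/3$. By Pinsker's inequality, their total variation distance is at most $1/8$. So in every episode, the probability of playing the good action exceeds that of playing the bad one by at most $1/8$.

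Average over the random instance. Let $N_1$ be the expected number of plays of actions $1$ and $2$, and $N_b$ the expected number of bad plays. Then $N_b\ge N_1/2-T/16$. Moreover,
$$\mathbb ER_T(\mathcal I)=\frac T2-N_1,\qquad \mathbb EV_T\ge-\rho(T-N_1)+\rho N_1+\epsilon N_b=\epsilon N_b-2\rho\,\mathbb ER_T(\mathcal I).$$
If $N_1\le T/4$, the expected regret is at least $T/4$. Otherwise $N_b\ge T/16$, and
$$\mathbb EV_T+2\rho\,\mathbb ER_T(\mathcal I)\ge\frac{\sqrt{ST}}{160}.$$
One of the alternatives in (a) therefore holds on average, and hence for some instance.

For (b), remove action $0$ and set $\rho=0$. The good action is feasible on each interval, and $N_1=T$. Thus $\mathbb EV_T\ge7\epsilon T/16\ge\sqrt{ST}/25$. ∎
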